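# RESCALE: A Sharp Computational Threshold for Uniformly Sampling Many-Objective Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering the scalarization weight can spread solutions uniformly over a Pareto front (PF), but existing guarantees require exponentially many solves in the number of objectives $M$. We determine when a polynomial cost is possible in KL-regularized reinforcement learning. For horizon $H$, rewards in $[0,1]$, and KL coefficient $\beta$, the answer changes exactly at $\beta=H(H+1)$. Above this value, our algorithm **RESCALE** learns one scale factor per objective in $O(\log M)$ scalarized solves. It then draws nearly uniform PF points using a number of solves per point that is independent of $M$. At the threshold, polynomial time still suffices. Below it, even approximating the centroid of the PF to a fixed accuracy is NP-hard. For bandits whose rewards are log-concave, or are generated by independent features, the logarithmic solve bound holds at every $\beta>0$. The algorithms rest on a curvature bound for the surface-area law after the weight simplex is lifted to a sphere.

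## 1 Introduction

Multi-objective optimization minimizes a vector $h=(h_1,\dots,h_M)$. Linear scalarization (LS) picks a weight $w$ in the simplex $\Delta$ and minimizes $w\cdot h$, which produces a point $f_{\rm PF}(w)$ of the PF. This map distorts area, so evenly distributed weights need not give evenly distributed solutions.

SURF [1] removes the distortion for two objectives by inverting the arc-length distribution function. For general $M$, it identifies surface area as the target and leaves an efficient procedure open. SURFACE [2] gives a procedure for general $M$. Its guarantee uses $N=\Omega(\kappa^{3(M-1)/2})$ weights per round, where $\kappa$ measures area distortion, and reaches error $O(N^{-2/(M-1)})$. The cost of a fixed accuracy is therefore exponential in $M$. We ask:

> *When can we sample **uniformly from the PF** in time **polynomial in the number of objectives**?*

We answer this for KL-regularized Markov decision processes (MDPs), the model behind the bandit, control, and alignment applications of [1]. With horizon $H$ and rewards in $[0,1]$, the worst-case complexity is as follows.

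| KL coefficient | Cost of $N$ samples, each within total variation $\varepsilon$ of uniform |
|---|---|
| $\beta>H(H+1)$ | $O(\log M)+N\cdot{\rm poly}(1/\varepsilon)$ solves (Theorem 1) |
| $\beta=H(H+1)$ | $N\cdot{\rm poly}(M,\log(1/\varepsilon))$ solves (Theorem 2) |
| $\beta<H(H+1)$ | NP-hard, already for $N=1$ and $\varepsilon=1/3$ (Theorem 3) |

The threshold comes from a competition between volume and distortion. Put $\rho=H(H+1)/\beta$. Giving total weight $x$ to a small group of objectives costs a factor of about $(1-x)^M$ in simplex volume. The area distortion can repay as much as $e^{\rho Mx}$. For $\rho\le1$ the cost always prevails. For $\rho>1$ the weight can condense on the small group, and its division within that group can encode a maximum clique.

When condensation is excluded, a very simple weight distribution is adequate. Let $\Sigma_w$ be the Fisher information, with respect to $w$, of the optimal trajectory law.

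> **Rule 1.** Choose $c\in\Delta$ to maximize $\det\Sigma_c\cdot\prod_m c_m$. Multiply objective $m$ by $c_m$, and propose uniform weights for the rescaled objectives.

Our contributions are the following.

**C1) Curvature of the surface-area law.** In Section 2, we lift the weights to a sphere and prove a curvature bound whose constant gives exactly $\rho=1$. We also give an instance-dependent criterion that applies at every $\beta$.

**C2) Polynomial-time samplers.** In Section 3, we implement Rule 1 with $O(\log M)$ solves and correct its proposals at a cost in solves that does not grow with $M$. A second sampler covers $\rho=1$.

**C3) Matching hardness.** In Section 4, we prove NP-hardness for every horizon and every $\rho>1$. Infinite-horizon discounted MDPs are hard at every $\beta$.

**Related Work.** The closest results are [1, 2]. They apply to broader classes of objectives and produce deterministic meshes, as do normal-boundary intersection [3] and uniform designs [4]. We study random samples, which remain meaningful when a fine mesh would have exponential size. The surface area of a whole convex body can be estimated in polynomial time [5], but a PF contains only boundary points with a sign-constrained normal.

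Sharp computational thresholds are known for the hard-core model [6, 7] and for Ising models under a spectral condition [8, 9]. We know of no earlier one for Pareto fronts.

Several of our tools have precedents. Curvature arguments have been used for Dirichlet laws [10] and spherical spin glasses [11]. Comparing a Gibbs law with a mean-field approximation through a log-Sobolev inequality follows Lacker, Mukherjee, and Yeung [12]. Splitting a return into action and transition terms is familiar in reinforcement learning [13]. Our reduction uses the Motzkin–Straus theorem [14].

**Notation.** Let $d=M-1\ge1$ and $T=\{\delta\in\mathbb R^M:\sum_m\delta_m=0\}$. On $T$ we use the norm $|\delta|=\frac12\|\delta\|_1$, while $\|\cdot\|$ is Euclidean. The barycenter of $\Delta$ is $\bar p$, and $e_m$ are the coordinate vectors. Square roots, reciprocals, and the product $\circ$ act coordinatewise. Dots denote derivatives along a curve.

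## 2 Pareto Front Geometry with Many Objectives

Consider a finite MDP with horizon $H$, whose states record the time step. It has an initial distribution, a transition kernel $\mathcal P$, a reference policy $\pi_{\rm ref}>0$, and rewards $r(s,a)\in[0,1]^M$. The objectives are
$$
h_m(\pi)=\mathbb E_\pi\sum_{t=1}^H\Big[\beta\,{\rm KL}\big(\pi(\cdot|s_t)\,\|\,\pi_{\rm ref}(\cdot|s_t)\big)-r_m(s_t,a_t)\Big].
$$
The case $H=1$ contains bandits and the prompt–response model of alignment.

For $w\in\mathbb R^M$, define
$$
Q_w=\frac{w\cdot r}{\beta}+\mathcal PV_w,\qquad V_w(s)=\log\sum_a\pi_{\rm ref}(a|s)e^{Q_w(s,a)},\qquad \pi_w=\pi_{\rm ref}\,e^{Q_w-V_w},
$$
with $V_w=0$ after step $H$. Let $P_w$ be the trajectory law of $\pi_w$, with expectation $\mathbb E_w$. Its log-likelihood ratio and score are
$$
\ell_w=\log\frac{P_w}{P_0}=\sum_{t=1}^H\big(Q_w(s_t,a_t)-V_w(s_t)\big),\qquad G_w=\nabla_w\ell_w .
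$$
Let $\Sigma_w$ be the quadratic form $\mathbb E_w[G_wG_w^\top]$ restricted to $T$, and set $f_{\rm PF}(w)=h(\pi_w)$.

**Assumption 1 (Positive area).** The PF has positive $d$-dimensional area.

**Proposition 1 (Area density).** *Under Assumption 1, every $\Sigma_w$ is positive definite, and $f_{\rm PF}$ is a bijection from $\Delta$ onto the PF. Its area factor is $\sqrt M\,\|w\|\,\beta^d\det\Sigma_w$.*

The proof is in Appendix A.1. The formula is the many-objective counterpart of the speed formula in [1]. Define $U(w)=\log\det\Sigma_w$ and the probability measures
$$
\mu(dw)\propto e^{U(w)}dw,\qquad \mu_\star(dw)\propto\|w\|e^{U(w)}dw
$$
on $\Delta$. A point $f_{\rm PF}(w)$ is uniform on the PF precisely when $w\sim\mu_\star$. In general, neither measure is log-concave.

The *leverage* of a trajectory is $L_w=G_w^\top\Sigma_w^{-1}G_w$, with $G_w$ projected onto $T$. It has mean $d$. Define
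$$
\rho=\frac{H(H+1)}{\beta},\qquad
\theta=\sup_{w\in\Delta}\frac{\mathbb E_w\big|L_w-\mathbb E_w[L_w|s_1]\big|}{d},\qquad
\chi=\rho\cdot\min\{1,\theta(1+\rho)\}.
$$
Thus $\chi\le\rho$ for every instance, and $\chi$ is much smaller when leverage is concentrated.

**Lemma 1 (Derivative bounds).** *On $\Delta$, we have $|DU[\delta]|\le\rho d|\delta|$. For $j=2,3$, we have $|D^jU[\delta_1,\dots,\delta_j]|\le C_\rho d\prod_i|\delta_i|$, where $C_\rho$ depends only on an upper bound for $\rho$.*

These bounds do not involve the condition number of $\Sigma_w$.

Let $\mathbb S$ be the unit sphere in $(\mathbb R^2)^M$, and put $\mathsf w(z)_m=\|z_m\|^2$. The map $\mathsf w$ sends the uniform law on $\mathbb S$ to the uniform law on $\Delta$. We lift functions and densities to $\mathbb S$ through this map and keep their names.

**Proposition 2 (Curvature).** *Suppose $\chi\le1$. Then $|DU[\delta]|\le\chi d|\delta|$ on $\Delta$, and $\ddot U\le2\chi d$ along every unit-speed great circle of $\mathbb S$. Since $\mathbb S$ has Ricci curvature $2d$,*
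$$
{\rm Ric}-{\rm Hess}\,U\succeq2(1-\chi)d .
$$

Lemma 1 and Proposition 2 are proved in Appendices A.2 and A.3.

### 2.1 Instantiation: Bandits with Many Rewards

For a bandit, meaning $H=1$ and one state, leverage is the squared norm of the whitened reward vector. It is concentrated in two standard models, both of which allow strongly correlated rewards.

**Proposition 3 (Concentrated leverage).** *Fix any $\beta>0$, and let $a\sim\pi_{\rm ref}$.*

1. *If $r(a)$ is an affine function of independent scalar features with uniformly bounded kurtosis, then $\theta=O(M^{-1/2})$.*
2. *If $r(a)$ has a log-concave law, with a continuous action space allowed, then $\theta=O(\sqrt{\log M/M})$.*

The proof is in Appendix A.4. In both cases $\chi\to0$ as $M\to\infty$.

**Remark 1 (Steering is needed at every $\beta$).** Take $M$ even and $S=\{1,\dots,M/2\}$. Give action $M$ reward zero and reference probability $1-1/M$. The actions $a<M$ share the remaining probability and have rewards $(\mathbf 1_S+e_a/M)/2$.

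The $M$ projected reward vectors are affinely independent, so $\det\Sigma_w$ is a constant times $\prod_a\pi_w(a)$. Hence $U={\rm const}+d\,x/(2\beta)+O(1)$, where $x=\sum_{m\in S}w_m$. Under uniform weights, $x$ concentrates at $1/2$. Under $\mu_\star$, it concentrates at the maximizer of $\log(x(1-x))+x/\beta$. A region holding almost all of the PF area is therefore hit by uniform weights with probability $e^{-\Omega(M)}$.

## 3 RESCALE: Algorithm for Uniform Sampling with Many Objectives

A *solve at $w$* returns $\pi_w$, $U(w)$, and $\nabla U(w)$. In a tabular MDP it takes polynomial time, by running the Bellman recursion together with its first three derivatives in $w$.

For $c>0$, let $\nu_c$ be the law of $c\circ p/(c\cdot p)$ with $p$ uniform on $\Delta$. These are the weights proposed by Rule 1. The density of $\nu_c$ is proportional to $(\sum_m w_m/c_m)^{-M}$.

**Algorithm 1: RESCALE**

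*Input:* damping $\eta$, number of rounds $n_0$, number of proposals $n$.

1. Set $c=\bar p$.
2. Repeat $n_0$ times: solve at $c$, and replace $c$ by
$$
\arg\max_{b\in\Delta}\Big\{\nabla U(c)\cdot b+\sum_m\log b_m-\eta\|\sqrt b-\sqrt c\|^2\Big\}.
$$
3. Draw $w^1,\dots,w^n$ independently from $\nu_c$, and solve at each.
4. Return one $w^i$ and its policy, chosen with probability proportional to
$$
\|w^i\|\,e^{U(w^i)}\Big(\sum_m w^i_m/c_m\Big)^M .
$$

The problem in Step 2 is separable and strictly concave, so it reduces to finding one scalar multiplier. Steps 3–4 are standard importance resampling. Only these two steps are repeated for further samples.

**Convergence Analysis.** We first bound the time needed to learn $c$, and then the remaining mismatch between $\nu_c$ and $\mu_\star$.

> **Theorem 1 (Logarithmically many solves).** *Fix $\rho_0<\infty$ and $\chi_0<1$. There are constants $C_0,C,a>0$, depending only on $\rho_0$ and $\chi_0$, with the following property. Suppose Assumption 1 holds, $\rho\le\rho_0$, and $\chi\le\chi_0$. Run Algorithm 1 with $\eta=C_0d$ and $n_0\ge C\log M$. Then*
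> $$\mathbb E_{\nu_c}\Big[\Big(\frac{d\mu_\star}{d\nu_c}\Big)^{1+a}\Big]\le C. \tag{1}$$
> *For $\varepsilon\in(0,1)$ and $n\ge C\varepsilon^{-C}$, the returned objective vector is within total variation $\varepsilon$ of the uniform law on the PF.*

For any fixed $\beta>H(H+1)$, the theorem applies to every MDP satisfying Assumption 1. Its constants do not depend on the numbers of states, actions, or objectives. The proof is in Appendix B.

**Corollary 1 (Every KL coefficient).** *For any fixed $\beta>0$ and either model in Proposition 3, $O(\log M)+N\cdot{\rm poly}(1/\varepsilon)$ solves give $N$ independent samples, each within total variation $\varepsilon$ of uniform.*

Indeed, $\chi\le1/2$ once $M$ exceeds a constant. For smaller $M$, skip Step 2. Lemma 1 then bounds the density ratio by the constant $\sqrt M e^{\rho d}$.

At $\chi=1$ the curvature bound is zero, and a random walk on the sphere still mixes in polynomial time.

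> **Theorem 2 (The critical case).** *Suppose Assumption 1 holds and $\chi\le1$. A point within total variation $\varepsilon$ of uniform on the PF can be drawn with $O\big(M^{7/2}(M+\log(1/\varepsilon))\big)$ solves in expectation. The implied constant is absolute.*

The algorithm and proof are in Appendix C.

## 4 Hardness Below the Threshold

The *centroid* of the PF is $\mathbb E_{\mu_\star}f_{\rm PF}(w)$. Approximating it is a weak requirement, since any point set whose empirical law is close to uniform in Wasserstein distance provides an approximation.

> **Theorem 3 (Matching hardness).** *Fix an integer $H\ge1$ and a rational $0<\beta<H(H+1)$. There is $\varepsilon_0>0$ such that approximating the centroid within $\varepsilon_0$ in $\ell_\infty$ is NP-hard for tabular MDPs satisfying Assumption 1.*
>
> *Unless ${\rm NP}={\rm RP}$, no randomized polynomial-time algorithm returns a policy whose objective vector is within total variation $1/3$ of uniform on the PF. The same is true for $1$-Wasserstein distance $\varepsilon_0$ with $\ell_\infty$ cost.*
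>
> *For infinite-horizon discounted MDPs, these conclusions hold for all fixed rational $\beta>0$ and discount factors $\gamma\in(0,1)$.*

The proof is in Appendix D. For $H=1$ the instances are ordinary bandits, so their optimal policies and unnormalized area densities have closed forms. The difficulty lies entirely in choosing the weights.

## 5 Conclusion

Uniform sampling of KL-regularized Pareto fronts has a sharp computational threshold at $\beta=H(H+1)$, which is $\beta=2$ for bandits. Above it, $M$ scale factors capture the distortion up to the bounded mismatch (1), and logarithmically many solves find them. Below it, efficient sampling requires further structure. Concentrated leverage is one sufficient condition.

## Appendix A. Geometry Analysis Details

Write $Y_t=\sum_{j\ge t}r(s_j,a_j)$, $Y=Y_1$, and $k_t=H-t+1$. Then $Y_t\in[0,k_t]^M$ and $\rho=2\sum_tk_t/\beta$. All $P_w$ have the same support, and we regard random variables as functions on it.

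### A.1 Proof of Proposition 1

**The score is a regression residual.** For a function $f$ on states, put
$$
N[f]=f(s_1)+\sum_{t<H}\big(f(s_{t+1})-\mathcal Pf(s_t,a_t)\big).
$$
These variables form a linear space $\mathcal N$ that contains the constants and does not depend on $w$. Under every policy, $\mathbb EN[f]=\mathbb Ef(s_1)$. Differentiating this identity in $w$ gives $\mathbb E_w[N[f]G_w]=0$.

The Bellman recursion gives
$$
w\cdot Y/\beta-\ell_w=N[V_w],\qquad Y/\beta-G_w=N[\nabla V_w]. \tag{2}
$$
Hence $\delta\cdot G_w$ is the residual of $\delta\cdot Y/\beta$ after orthogonal projection onto $\mathcal N$ in $L^2(P_w)$. In particular,
$$
\Sigma_w[\delta,\delta]=\min_{X\in\mathcal N}\mathbb E_w(\delta\cdot Y/\beta-X)^2. \tag{3}
$$
The kernel of $\Sigma_w$ is therefore independent of $w$.

Let $\Lambda(w)=\mathbb EV_w(s_1)$. Since $\mathbb E_wG_w=0$, (2) yields
$$
\nabla\Lambda=\mathbb E_wY/\beta,\qquad\nabla^2\Lambda=\mathbb E_w[YG_w^\top]/\beta=\mathbb E_w[G_wG_w^\top]. \tag{4}
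$$

**The front.** For $w\in\Delta$ and a policy $\pi$ with trajectory law $P^\pi$, (2) gives
$$
w\cdot h(\pi)=\beta\,{\rm KL}(P^\pi\|P_w)-\beta\Lambda(w).
$$
Every LS minimizer thus has trajectory law $P_w$ and objective vector $f_{\rm PF}(w)$. A dominating policy would also be a minimizer, so this vector is Pareto optimal. Conversely, each $h_m$ is convex in the occupancy measure. By separation, every Pareto point minimizes some LS objective.

**The area factor.** By (4), the projection of $f_{\rm PF}$ onto $T$ is $-\beta\nabla_T\Lambda$. Optimality gives $w\cdot Df_{\rm PF}(w)[\delta]=0$. Therefore
$$
Df_{\rm PF}(w)[\delta]=u-(w\cdot u)\mathbf 1,\qquad u=-\beta\Sigma_w\delta .
$$
On $T$, the map $u\mapsto u-(w\cdot u)\mathbf 1$ has Gram determinant $1+M\|w-\bar p\|^2=M\|w\|^2$. This proves the area formula.

If one $\Sigma_w$ were singular, all would be, and the area would vanish. So $\Lambda$ is strictly convex on $\Delta$, which makes $f_{\rm PF}$ injective. ∎

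*Precision.* For $w\in\Delta$ we have $\ell_w\ge-\rho$, so (3) gives $\Sigma_w\succeq e^{-\rho}\Sigma_0$. For rational input, $\Sigma_0$ has entries of polynomial bit length in the basis $e_m-e_M$. Thus $U$ and $\nabla U$ can be evaluated in time polynomial in the input size and the number of requested bits.

### A.2 Proof of Lemma 1

Apply (3) and (4) to the MDP started from a state $s$ at time $t$. This gives
$$
\nabla V_w(s)=\frac{\mathbb E_w[Y_t|s]}{\beta},\qquad
0\le D^2V_w(s)[\delta,\delta]\le\frac{{\rm Var}_w(\delta\cdot Y_t|s)}{\beta^2}. \tag{5}
$$
By the Bellman recursion and the law of total variance, (5) also holds for $Q_w(s,a)$, with conditioning on $(s,a)$.

By (2), derivatives of $G_w$ lie in $\mathcal N$ and are orthogonal to $G_w$. Differentiating (4) therefore gives $D^3\Lambda[\delta,\delta,\delta]=\mathbb E_w(\delta\cdot G_w)^3$. This too holds from every starting state.

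Along a line in $\Delta$ with $|\delta|=1$, we have $|\delta\cdot Y_t|\le k_t$. The preceding identities give
$$
|\dot\ell|\le\rho,\qquad|\ddot\ell|\le\sum_tk_t^2/\beta^2\le\rho^2/4,\qquad|\dddot\ell|\le2\rho\sum_tk_t^2/\beta^2\le\rho^3/2. \tag{6}
$$

Now take any smooth curve $w(\tau)$ through $w=w(0)$, and put $p_\tau=P_{w(\tau)}/P_w$. Choose $\delta_1,\dots,\delta_d\in T$ so that the variables $g_i=\delta_i\cdot G_w$ are orthonormal in $L^2(P_w)$. Then $L_w=\sum_{i\le d}g_i^2$. Append an orthonormal basis of $\mathcal N$ to this list, and let
$$
A(\tau)=\big(\mathbb E_w[p_\tau g_ig_j]\big)_{i,j},\qquad A(0)=I .
$$
Each $g_i$ with $i\le d$ differs from $\delta_i\cdot Y/\beta$ by an element of $\mathcal N$. By (3), the Schur complement of the $\mathcal N$ block of $A(\tau)$ is $(\Sigma_{w(\tau)}[\delta_i,\delta_j])_{i,j\le d}$. Writing $[\cdot]_d$ for the leading $d\times d$ block, we obtain
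$$
U(w(\tau))-U(w)=-\log\det[A(\tau)^{-1}]_d . \tag{7}
$$
Differentiating at $\tau=0$ gives
$$
\dot U={\rm tr}[\dot A]_d,\qquad
\ddot U={\rm tr}[\ddot A]_d-2\,{\rm tr}[\dot A^2]_d+{\rm tr}\big([\dot A]_d^2\big).
$$
Since $\dot A$ is symmetric, ${\rm tr}[\dot A^2]_d\ge{\rm tr}([\dot A]_d^2)\ge0$. Hence
$$
\dot U=\mathbb E_w[L_w\dot p],\qquad\ddot U\le\mathbb E_w[L_w\ddot p],\qquad\text{where }\dot p=\dot\ell,\ \ \ddot p=\ddot\ell+\dot\ell^2. \tag{8}
$$
The first-derivative bound follows from (6) and $\mathbb E_wL_w=d$.

For the higher derivatives, note that $\|A^{(j)}(0)\|_{\rm op}\le\|p^{(j)}_0\|_\infty$. Along lines and for $j\le3$, (6) bounds this by a function of $\rho$. The second and third derivatives of (7) are fixed linear combinations of traces of $d\times d$ matrices formed from products of these derivatives. They are therefore at most $C_\rho d$ in absolute value. Polarization gives the mixed bounds. ∎

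### A.3 Proof of Proposition 2

Let $w(\tau)$ be the image of a unit-speed great circle. For $y\in[0,k]^M$, the function $u(\tau)=y\cdot w(\tau)$ has the form $a_0+a_1\cos2\tau+a_2\sin2\tau$ and takes values in $[0,k]$. Its amplitude is at most $k/2$, so
$$
\dot u^2+\ddot u^2/4\le k^2,\qquad\text{and hence}\qquad|\ddot u|\le2k-\dot u^2/k. \tag{9}
$$
Taking $y$ to be an indicator vector shows that $|\dot w|\le1$. Thus $\mathsf w$ is $1$-Lipschitz from $\mathbb S$ to $(\Delta,|\cdot|)$.

**Case 1: $\chi=\rho\le1$.** The gradient bound is Lemma 1. For the second derivative, fix a trajectory and write $Q_t,V_t$ for its values at time $t$.

Apply (5) and (9) with $u=Y_t\cdot w(\tau)$, conditioning on $(s_t,a_t)$. Since $\beta\ge k_t$,
$$
\ddot Q_t\le\frac{2k_t}{\beta}-\frac{\mathbb E\dot u^2}{k_t\beta}+\frac{{\rm Var}(\dot u)}{\beta^2}
\le\frac{2k_t}{\beta}-\frac{(\mathbb E\dot u)^2}{k_t\beta}
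=\frac{2k_t}{\beta}-\frac{\beta}{k_t}\dot Q_t^2 .
$$
Conditioning on $s_t$ and using $D^2V\succeq0$ gives, in the same way,
$$
-\ddot V_t\le\frac{2k_t}{\beta}-\frac{\beta}{k_t}\dot V_t^2 .
$$
Put $S=\sum_t(\beta/k_t)(\dot Q_t^2+\dot V_t^2)$. Summing gives $\ddot\ell\le2\rho-S$, and Cauchy–Schwarz gives $\dot\ell^2\le\rho S$. Therefore, on every trajectory,
$$
\ddot p\le2\rho-(1-\rho)S\le2\rho .
$$
Now (8) yields $\ddot U\le2\rho d$.

**Case 2: $\chi=\theta\rho(1+\rho)$.** Equations (5) and (9) give $|\dot\ell|\le\rho$ and $|\ddot\ell|\le2\rho+\rho^2/4$. Hence $|\ddot p|\le2\rho(1+\rho)$.

Since $\mathbb E_w[p_\tau|s_1]=1$, we may replace $L_w$ by $L_w-\mathbb E_w[L_w|s_1]$ in (8). This gives $\ddot U\le2\theta\rho(1+\rho)d$. The same replacement along lines gives $|DU[\delta]|\le\theta\rho d|\delta|$. ∎

### A.4 Proof of Proposition 3

For a bandit, $\mathcal N$ consists of the constants, so Appendices A.1–A.3 also apply to continuous action spaces. We use $\theta\le\sup_w\sqrt{{\rm Var}_wL_w}/d$.

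In the first model, exponential tilting preserves independence. It changes each marginal density by a factor in $[e^{-1/\beta},e^{1/\beta}]$, so all kurtoses remain below a constant $K'$. Let $X$ be the vector of features standardized under $\pi_w$. Then $L_w=X^\top\Pi X$ for an orthogonal projection $\Pi$ of rank $d$, and
$$
{\rm Var}_wL_w=\sum_i\Pi_{ii}^2(\mathbb EX_i^4-1)+2\sum_{i\ne j}\Pi_{ij}^2\le(K'+2)d .
$$

In the second model, tilting and projection preserve log-concavity. Thus $L_w=\|X\|^2$ for an isotropic log-concave vector $X$ in $\mathbb R^d$. Such a vector has Poincaré constant $O(\log(d+1))$ [15], so ${\rm Var}\|X\|^2=O(d\log(d+1))$. ∎

## Appendix B. Convergence Analysis of RESCALE

We prove Theorem 1. Throughout, $C$ depends only on $\rho_0,\chi_0$ and may change between occurrences. Put $K=2(1-\chi_0)d$.

We use three standard consequences of ${\rm Ric}-{\rm Hess}\,U\succeq K$. The first two are the Bakry–Émery and Herbst inequalities [16], and the third is due to Bobkov and Götze [17]:
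$$
{\rm KL}(\nu\|\mu)\le\frac1{2K}\mathbb E_\nu\Big\|\nabla_{\mathbb S}\log\frac{d\nu}{d\mu}\Big\|^2, \tag{10}
$$
$$
\mathbb E_\mu e^{\lambda(f-\mathbb E_\mu f)}\le e^{\lambda^2/(2K)}\quad\text{for $1$-Lipschitz }f\text{ and }\lambda\in\mathbb R, \tag{11}
$$
$$
\mathbb E_\mu e^{f-\mathbb E_\mu f}\le\mathbb E_\mu e^{\|\nabla_{\mathbb S}f\|^2/K}\quad\text{for smooth }f. \tag{12}
$$
They also hold with the uniform law in place of $\mu$. We will use the entropy inequality
$$
\mathbb E_\nu f\le{\rm KL}(\nu\|\mu)+\log\mathbb E_\mu e^f. \tag{13}
$$
Finally, for a smooth function $\psi$ on $\Delta$, the chain rule at $p=\mathsf w(z)$ gives its spherical gradient and Laplacian:
$$
\|\nabla_{\mathbb S}\psi\|^2=4\sum_mp_m\big(D\psi[e_m-p]\big)^2, \tag{14}
$$
$$
{\rm Lap}_{\mathbb S}\,\psi=4\sum_mp_mD^2\psi[e_m-p,e_m-p]-4M\,D\psi[p-\bar p]. \tag{15}
$$

### B.1 Learning the Scale Factors

Let $J(c)=U(c)+\sum_m\log c_m$. Identify $c$ with $x=\sqrt c$ in the positive orthant of the unit sphere of $\mathbb R^M$. This orthant is geodesically convex, and its geodesics are arcs of great circles of $\mathbb S$.

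Along a unit-speed geodesic, the second derivative of $\log x_m^2$ is $-2-2\dot x_m^2/x_m^2$. Proposition 2 gives $\ddot J\le2\chi d-2M\le-K$. Since $J\to-\infty$ at the boundary, it has a unique maximizer $c^*$, and
$$
J(c^*)-J(c)\ge\tfrac K2\,{\rm dist}(\sqrt c,\sqrt{c^*})^2. \tag{16}
$$
At $c^*$, the quantity $\partial_mU+1/c_m^*$ does not depend on $m$. So the numbers $1/c_m^*$ differ by at most $\chi_0d$. At least one is at most $M$, and at least one is at least $M$. Hence
$$
(1-\chi_0)M\le1/c_m^*\le2M\qquad\text{for all }m. \tag{17}
$$

Since $|b-c|\le\|\sqrt b-\sqrt c\|$, Lemma 1 lets us choose $\eta=C_0d$ so that
$$
\big|U(b)-U(c)-DU(c)[b-c]\big|\le\eta\|\sqrt b-\sqrt c\|^2 .
$$
If $c^+$ is the next iterate, its definition then implies $J(c^+)\ge J(b)-2\eta\|\sqrt b-\sqrt c\|^2$ for every $b$.

Let $D={\rm dist}(\sqrt c,\sqrt{c^*})$, and take $b$ a fraction $\alpha=K/(K+4\eta)$ of the way along this geodesic. Strong concavity gives
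$$
J(c^+)\ge(1-\alpha)J(c)+\alpha J(c^*)+\big(\tfrac K2\alpha(1-\alpha)-2\eta\alpha^2\big)D^2 .
$$
The last term is zero. Each round therefore contracts the gap by the factor $1-\alpha$, which is independent of $M$.

The initial gap is at most $d$, because $\bar p$ maximizes $\sum_m\log c_m$ and $U$ varies by at most $d$. By (16) and (17), after $C\log M$ rounds we have $|\log(c_m/c_m^*)|\le1/M$ for all $m$. Then $e^{-2}\le d\nu_c/d\nu_{c^*}\le e^2$. It suffices to prove (1) for $\nu=\nu_{c^*}$.

### B.2 The Proposal Has Bounded Relative Entropy

Let
$$
F(w)=\log\frac{d\mu}{d\nu}(w)=U(w)+M\log\sum_m\frac{w_m}{c_m^*}+{\rm const}.
$$
By Lemma 1 and (17), the first three derivatives of $F$ are bounded by $Cd$ in the norm $|\cdot|$. The optimality of $c^*$ gives $DF(c^*)=0$ on $T$.

Define $Z_m(w)=DF(w)[e_m-c^*]$. The sum in (14) is the variance of the numbers $Z_m$ under the weights $w_m$, so
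$$
\|\nabla_{\mathbb S}F\|^2\le4\sum_mw_mZ_m^2. \tag{18}
$$

Fix $m$, and put $\varphi(p)=Z_m(c^*\circ p/(c^*\cdot p))$. By (17), the inner map has first and second derivatives bounded by $C$ in $\ell_1$. Thus $\varphi(\bar p)=0$, and the first two derivatives of $\varphi$ are bounded by $Cd$. For uniform $p$, (11) gives $\|\varphi-\mathbb E\varphi\|_{L^4}\le C\sqrt d$.

To bound the mean, let $\psi_\tau(p)=\varphi(\bar p+\tau(p-\bar p))$ for $\tau\in[0,1]$. The Laplacian in (15) has mean zero under the uniform law, and $D\psi_\tau[p-\bar p]=\tau\,\partial_\tau\psi_\tau$. Hence
$$
M\tau\,|\partial_\tau\mathbb E\psi_\tau|\le Cd\,\tau^2 .
$$
Integrating from $\psi_0=0$ gives $|\mathbb E\varphi|\le C$.

Also, $c_m^*p_m/(c^*\cdot p)\le Cp_m$ and $\mathbb Ep_m^2\le2/M^2$. We have shown
$$
\|Z_m\|_{L^4(\nu)}\le C\sqrt d,\qquad\|w_m\|_{L^2(\nu)}\le C/M. \tag{19}
$$
Equations (10), (18), and (19), with Cauchy–Schwarz, give
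$$
{\rm KL}(\nu\|\mu)\le\frac2K\sum_m\|w_m\|_{L^2(\nu)}\|Z_m\|_{L^4(\nu)}^2\le C. \tag{20}
$$

### B.3 A Moment Bound for the Density Ratio

For $1$-Lipschitz $f$, equations (11), (13), and (20) imply $|\mathbb E_\mu f-\mathbb E_\nu f|\le C/\sqrt d$. Apply this to $Z_m/(Cd)$ and to $\sqrt{w_m}=\|z_m\|$. By (19), both have $\mu$-mean $O(d^{-1/2})$. Their concentration under (11) then gives
$$
\mathbb E_\mu e^{Z_m^2/(Cd)}\le2,\qquad\mathbb E_\mu w_m^2\le C/M^2. \tag{21}
$$

Choose a sufficiently small constant $\sigma>0$. Using (12) and (18), then Jensen's inequality with weights $w_m$, and finally Cauchy–Schwarz with (21), we obtain
$$
\mathbb E_\mu e^{\pm\sigma(F-\mathbb E_\mu F)}
\le\mathbb E_\mu\exp\Big(\frac{4\sigma^2}{K}\sum_mw_mZ_m^2\Big)
\le\sum_m\mathbb E_\mu\big[w_me^{4\sigma^2Z_m^2/K}\big]\le C .
$$
Apply (13) to $-\sigma(F-\mathbb E_\mu F)$. Together with (20), it gives $\mathbb E_\mu F\le\mathbb E_\nu F+C$. Since $\mathbb E_\nu F=-{\rm KL}(\nu\|\mu)\le0$, we conclude that $\mathbb E_\mu e^{\sigma F}\le C$.

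Let $R=d\mu_\star/d\nu$. Because $\sqrt M\|w\|\ge1$ on $\Delta$, we have $R\le\sqrt M\|w\|e^F$. Choose $a\in(0,1)$ with $2a/(1-a)=\sigma$. Hölder's inequality and (21) give
$$
\mathbb E_\nu R^{1+a}\le\mathbb E_\mu\big[(\sqrt M\|w\|)^{1+a}e^{aF}\big]
\le\big(M\,\mathbb E_\mu\|w\|^2\big)^{\frac{1+a}2}\big(\mathbb E_\mu e^{\sigma F}\big)^{\frac{1-a}2}\le C .
$$
This proves (1).

### B.4 Resampling

Let $R_i=(d\mu_\star/d\nu_c)(w^i)$ and $\bar R=\frac1n\sum_iR_i$. Step 4 selects $i$ with probability proportional to $R_i$.

For a measurable set $A$, put $X_A=\sum_iR_i\mathbf 1_A(w^i)/\sum_iR_i\in[0,1]$. The output lies in $A$ with probability $\mathbb EX_A$, while $\mu_\star(A)=\mathbb E[X_A\bar R]$. The total variation error is therefore at most $\mathbb E|\bar R-1|$.

Independent centered variables satisfy $\mathbb E|\sum_iX_i|^q\le2\sum_i\mathbb E|X_i|^q$ for $1\le q\le2$ [18]. With $q=1+a$ and (1), this gives $\mathbb E|\bar R-1|\le Cn^{-a/(1+a)}$. Theorem 1 follows. ∎

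## Appendix C. Proof of Theorem 2

**Isoperimetry.** The measure on $\mathbb S$ proportional to $e^{(1-1/d)U}$ has curvature at least $2$ by Proposition 2. The Bakry–Ledoux theorem [19] gives it Gaussian isoperimetry. In particular, the boundary measure of any set is at least an absolute constant times the smaller of its mass and its complement's mass.

Since $U/d$ varies by at most $1$, this measure is within a factor $e$ of $\mu$. Integrating over enlargements shows that every measurable partition $\mathbb S=A_1\cup A_2\cup A_3$ satisfies
$$
\mu(A_3)\ge c_1\,{\rm dist}(A_1,A_2)\min\{\mu(A_1),\mu(A_2)\}, \tag{22}
$$
with an absolute constant $c_1>0$.

**The chain.** Put $b=1/(40M^{3/2})$. From $z$, propose $z'=(z+b\xi)/\|z+b\xi\|$ with $\xi\sim N(0,I_{2M})$. Accept with probability $\min\{1,e^{U(z')-U(z)}\}$. The proposal density depends only on $z\cdot z'$, so the chain is reversible for $\mu$.

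The proposal moves a distance at most $\pi b\|\xi\|$, and $U$ is $d$-Lipschitz. The rejection probability is therefore at most $\pi db\sqrt{2M}<1/8$. Proposals from two points at distance at most $b/2$ differ by at most $1/4$ in total variation. The corresponding transition laws differ by at most $1/2$.

**Conductance.** Given a set $A$, let $A_1\subset A$ and $A_2\subset A^c$ consist of the points that cross between $A$ and $A^c$ with probability less than $1/4$. Then ${\rm dist}(A_1,A_2)\ge b/2$.

If $\mu(A_1)\le\mu(A)/2$ or $\mu(A_2)\le\mu(A^c)/2$, the stationary flow across the cut is at least $\frac18\min\{\mu(A),\mu(A^c)\}$. Otherwise, we apply (22) and note that the flow is at least $\mu(A_3)/8$. In both cases the conductance is $\Omega(b)$.

A lazy reversible chain with conductance $\Phi$ and initial density at most $W$ has total variation error at most $\sqrt W(1-\Phi^2/2)^n$ after $n$ steps [20]. The uniform start has $W\le e^d$. Thus $O(M^3(M+\log(1/\varepsilon)))$ lazy steps reach error $\varepsilon/(2\sqrt M)$.

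**The remaining area factor.** Keep $w=\mathsf w(z)$ with probability $\|w\|\ge M^{-1/2}$, and otherwise restart. This converts $\mu$ into $\mu_\star$, multiplies the error by at most $2\sqrt M$, and uses at most $\sqrt M$ runs in expectation. ∎

## Appendix D. Proof of Theorem 3

We reduce from the following problem. Given two disjoint graphs $\Gamma_1,\Gamma_2$ with no isolated vertices and different clique numbers, decide which clique number is larger. This is NP-hard: to test whether a graph has a $k$-clique, let $\Gamma_1$ be the join of two copies of it and let $\Gamma_2=K_{2k-1}$.

In this appendix, $m$ is the total number of vertices and $E$ is the combined edge set. We may assume $m$ is large. Implied constants depend only on the fixed parameters of the theorem.

### D.1 Construction

Since $\rho>1$, we can fix a rational $\alpha\in(0,1)$ with $\alpha\rho>1$. Set
$$
b=(1-\alpha)/4,\qquad\kappa=m^{-4},\qquad n=m^{14}.
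$$
There is one objective for each vertex, with coordinate vectors $e_i$. There are also $n+1$ filler objectives, with coordinate vectors $f_0,\dots,f_n$.

Let $r^+$ equal $(1+\alpha)/2$ on vertices and $(1-\alpha)/2$ on fillers, and let $r^-=\mathbf 1-r^+$. Let $\zeta$ equal $1$ on $\Gamma_1$, $-1$ on $\Gamma_2$, and $0$ on fillers.

The MDP has chain states $s^{(1)},\dots,s^{(H)}$ and starts at $s^{(1)}$. It also has two absorbing tracks with a single action, which pay $r^+$ and $r^-$ at each remaining step.

At $s^{(t)}$ with $t<H$, there are two actions.

- *Exit* has reference probability $1-1/n$, pays $r^-$, and enters the negative track.
- *Continue* has reference probability $1/n$ and pays $r^+$. It leads to $s^{(t+1)}$ with probability $1/n$, and to the positive track otherwise.

At $s^{(H)}$, there are two families of actions.

- *Common actions* pay $r^-\pm\kappa(e_i-e_j)$ for $ij\in E$. They share reference probability $1-1/n$ equally.
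- *Rare actions* pay $r^+\pm\kappa(e_i+e_j)+f_l/n$ for $ij\in E$ and labels $l=1,\dots,n$. They share reference probability $1/n$ equally.

Finally, split every action at $s^{(1)}$ into two copies of equal reference probability. Add $b\zeta$ to the reward of one copy and $-b\zeta$ to the other. We call this sign the *coin*. Under $\pi_w$, it is independent of the rest of the trajectory.

For large $m$, all rewards lie in $[0,1]$. The instance has polynomial size.

### D.2 The Area Density

Let $y$ be the vertex part of $w$. Let $x_1,x_2$ be its total weights on the two graphs, and put $x=x_1+x_2$. Then $w\cdot(r^+-r^-)=\alpha(2x-1)$.

At $s^{(t)}$ with $t<H$, the $Q_w$-value of *Continue* minus that of *Exit* is $\alpha k_t(2x-1)/\beta+O(1/n)$. So *Continue* has probability
$$
n^{-1}e^{\alpha k_t(2x-1)/\beta}\big(1+O(1/n)\big).
$$
Define
$$
A_\pm(y)=\frac1{|E|}\sum_{ij\in E}\cosh\frac{\kappa(y_i\pm y_j)}{\beta}.
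$$
At $s^{(H)}$, label $l$ has probability $n^{-2}e^{\alpha(2x-1)/\beta}(A_+/A_-)(1+O(1/n))$. Multiplying along the chain, the probability that a trajectory ends with label $l$ is
$$
q_l(w)=C_n\,e^{\alpha\rho x}\,\frac{A_+(y)}{A_-(y)}\big(1+O(1/n)\big), \tag{23}
$$
uniformly in $w\in\Delta$. Here $C_n\ge n^{-O(1)}$ does not depend on $w$ or $l$.

The summands of $G_w$ are martingale differences, so
$$
\Sigma_w=\sum_t\mathbb E_w\,{\rm Cov}_{a\sim\pi_w(\cdot|s_t)}\big(\nabla Q_w(s_t,a)\big)\quad\text{on }T .
$$
Write this form in the basis $e_i-f_0$, $f_l-f_0$. The change of basis adds only a constant to $U$.

The coin and the steps before $H$ contribute total rank at most $H$. On the filler block, the last step contributes $(n\beta)^{-2}{\rm Diag}(q)$ minus a rank-one matrix. Consequently $\Sigma_w$ differs by a matrix of rank at most $2m+H+1$ from
$$
D_w=I_m\oplus(n\beta)^{-2}{\rm Diag}(q).
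$$

Both matrices have all their eigenvalues in $[n^{-O(1)},n^{O(1)}]$. Only the lower bound for $\Sigma_w$ needs an argument. Take
$$
\delta=\sum_iu_i(e_i-f_0)+\sum_lu_l'(f_l-f_0),\qquad\|(u,u')\|=1,
$$
and let $B$ be the range of $\delta\cdot r$ over the actions at $s^{(H)}$.

Comparing the two signs on an edge gives $2\kappa|u_i\pm u_j|\le B$. There are no isolated vertices, so $|u_i|\le B/(2\kappa)$ for every $i$. Comparing a rare action with a common one then gives $|u_l'|/n=O(mB/\kappa)$. Hence $B\ge n^{-O(1)}$. Each action at $s^{(H)}$ is taken with overall probability at least $n^{-O(1)}$, so $\Sigma_w[\delta,\delta]\ge n^{-O(1)}$. By Appendix A.1, this also verifies Assumption 1.

It follows that $D_w^{-1/2}\Sigma_wD_w^{-1/2}$ has $O(m)$ eigenvalues different from $1$, each in $[n^{-O(1)},n^{O(1)}]$. Using (23),
$$
U(w)={\rm const}+n\Big(\alpha\rho x+\log\frac{A_+(y)}{A_-(y)}\Big)+O(m\log n).
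$$
For fixed $y$, the filler weights range over a simplex of volume proportional to $(1-x)^n$. Also $M^{-1/2}\le\|w\|\le1$. The density of $y$ under $\mu_\star$ is therefore proportional to
$$
\exp\big(n\Psi(y)+O(m\log n)\big),\qquad
\Psi(y)=\log(1-x)+\alpha\rho x+\log\frac{A_+(y)}{A_-(y)}. \tag{24}
$$

### D.3 The Area Concentrates on the Larger Clique

The function $\log(1-x)+\alpha\rho x$ has second derivative at most $-1$. Its maximizer is
$$
x_*=1-\frac1{\alpha\rho},
$$
which is positive because $\alpha\rho>1$.

Put $\lambda=\kappa^2/(\beta^2|E|)$, so that $\lambda=\Omega(m^{-10})$ and $\lambda=O(m^{-8})$. Taylor expansion gives
$$
\log\frac{A_+(y)}{A_-(y)}=2\lambda\sum_{ij\in E}y_iy_j+O(\kappa^4),\qquad\kappa^4=O(\lambda m^{-6}).
$$

The Motzkin–Straus theorem [14] states that, for a graph with clique number $\omega$, the maximum of $2\sum_{ij\in E}y_iy_j$ over probability vectors is $1-1/\omega$. It is attained by the uniform vector on a maximum clique.

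Suppose $\Gamma_1$ has the larger clique number; the other case is symmetric. Put $a_i=1-1/\omega(\Gamma_i)$. Then $a_1\ge1/2$ and $a_1-a_2\ge m^{-2}$, so
$$
2\sum_{ij\in E}y_iy_j\le a_1x_1^2+a_2x_2^2\le a_1x^2-m^{-2}x\,x_2 .
$$
Let $y^\circ$ spread mass $x_*$ uniformly over a maximum clique of $\Gamma_1$. Since $2\lambda|x-x_*|\le\frac14(x-x_*)^2+4\lambda^2$, we obtain
$$
\Psi(y)-\Psi(y^\circ)\le-\tfrac14(x-x_*)^2-\lambda m^{-2}x\,x_2+O(\lambda m^{-6}).
$$
If $x_1-x_2<x_*/2$, then either $|x-x_*|\ge x_*/4$, or both $x>3x_*/4$ and $x_2>x_*/8$. In either case,
$$
\Psi(y)\le\Psi(y^\circ)-\Omega(m^{-12}).
$$
On the cube $y^\circ+[0,n^{-2}]^m$, the function $n\Psi$ varies by $O(1)$. This cube has volume $e^{-O(m\log n)}$, and the whole domain of $y$ has volume at most $1$. By (24),
$$
\mu_\star\{x_1-x_2<x_*/2\}\le\exp\big(-\Omega(m^2)+O(m\log m)\big)=o(1). \tag{25}
$$

### D.4 Reading the Answer from the Front

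Choose vertices $i\in\Gamma_1$ and $j\in\Gamma_2$. The KL term and the vectors $r^\pm$ contribute equally to their objectives. The coin has mean $\tanh(b(x_1-x_2)/\beta)$. Therefore
$$
h_j(\pi_w)-h_i(\pi_w)=2b\tanh\frac{b(x_1-x_2)}{\beta}+O(\kappa).
$$
Let $c_0=b\tanh(bx_*/(2\beta))>0$. By (25), this difference is at least $c_0$ on a $1-o(1)$ fraction of the PF when $\Gamma_1$ has the larger clique. In the other case, it is at most $-c_0$ on such a fraction.

For every policy, $|h_j-h_i|\le H$. The corresponding difference of centroid coordinates is thus at least $c_0/2$ or at most $-c_0/2$. An approximation within $\varepsilon_0=c_0/8$ decides the graph problem.

A sampler with total variation error $1/3$ gives the correct sign with probability at least $2/3-o(1)$. A sampler with Wasserstein error $\varepsilon_0$ changes the mean difference by at most $c_0/4$, so a constant number of samples recovers its sign. Either sampler would give ${\rm NP}\subseteq{\rm BPP}$, which implies ${\rm NP}={\rm RP}$.

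**Discounted MDPs.** Use the same construction, followed after step $H$ by an absorbing state with one action and zero reward. Discounting gives the same objectives as diverting each transition to that state with probability $1-\gamma$. The argument then applies with
$$
k_t=\sum_{j=0}^{H-t}\gamma^j,\qquad\rho=\frac2\beta\sum_tk_t\ge\frac{2H}{\beta},
$$
and with an extra factor $\gamma^{H-1}$ in $C_n$. Any fixed integer $H>\beta/2$ gives $\rho>1$. ∎

## Appendix E. Limitations

The threshold is a worst-case statement, and KL coefficients used in practice are often well below it. In that range, our positive results require concentrated leverage, which we have proved for two reward models but have not tested on trained reward models. Solves are exact and include score moments, so we do not address the cost of estimating these from noisy rollouts. The exponent of $1/\varepsilon$ in Theorem 1 is not optimized and deteriorates as $\chi_0\uparrow1$. Finally, our guarantees concern the distribution of the returned points. A fine cover of a high-dimensional front may still require exponentially many of them.
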